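# A Direct Proof that Weakest-Link Pruning Finds an Optimal Gain-Ratio Test on a Hierarchical Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

Given training examples labeled by leaves of an attribute hierarchy, not all by the same leaf, the task is to find a cut of the hierarchy with maximum gain-ratio among those that split the examples. Almuallim, Akiba and Kaneda showed that weakest-link pruning passes through such a cut. Their proof rests on a weighted form of the optimal pruning theorem of Breiman et al. We give a self-contained proof that does not need that theorem: each pruning step yields one inequality, and the sum of these inequalities is the result. The proof allows arbitrary branching, ties and empty categories. It also follows that the last cut in the sequence that splits the examples is always optimal.

## Motivation

When the values of an attribute form a hierarchy, a decision tree can test it at different levels of detail in different places. A test on *Shape*, for instance, may treat all convex shapes as one outcome while telling the non-convex ones apart. There can be exponentially many such tests. Nevertheless, one that maximizes the gain-ratio (Quinlan 1986) occurs in the short sequence obtained by weakest-link pruning of the hierarchy. This is the main theorem of (Almuallim, Akiba & Kaneda 1996).

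The original proof goes through an auxiliary problem, that of minimizing a penalized score with a parameter $\alpha$. It has two parts:

- The pruning sequence must contain a minimizer of the score for every $\alpha\ge 0$. This is the substantial part. It is the theorem of (Breiman et al. 1984), extended to weighted trees with arbitrary branching, and the proof of the extension is omitted in the 1996 paper.
- The ratio must be related to the score. This is done by contradiction, with $\alpha$ set to the optimal ratio, as in fractional programming (Dinkelbach 1967). A little more care is needed than appears in print, since the one-outcome test also minimizes the score at that $\alpha$.

The closest earlier work that supplies the first part is (Chou, Lookabaugh & Gray 1989), which shows that generalized pruning traces the lower convex hull of the points representing all pruned trees. Ripley gives a compact inductive treatment of the unweighted case, by way of smallest optimal subtrees and their nesting (Ripley 1996). Every earlier route to the gain-ratio theorem that we know of first solves the penalized problem.

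This paper avoids the penalized problem altogether. The pruning steps divide the internal nodes of the hierarchy into blocks, and we compare an arbitrary test with the blocks one at a time. No optimal subtrees, nesting property, convex hull or induction over subtrees is needed.

The comparison uses an old averaging idea: removing a part of at least average ratio from a block leaves a part of at most average ratio. Arguments of this kind underlie the minimum lower sets algorithm for isotonic regression (Brunk, Ewing & Utz 1957) and ratio rules for scheduling under precedence constraints (Horn 1972; Sidney 1975). Blocks ordered by ratio also describe the linear relaxation of the precedence constrained knapsack problem (Dose, Furini & Locatelli 2026). We claim no novelty for that idea. Our contribution is to apply it directly to the pruning steps, where it replaces both parts of the original proof.

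We first define the problem and the algorithm. We then prove the theorem, check the running time, and close by showing that the omitted pruning theorem follows from the same inequality.

## Problem Definition

Let $T$ be a finite rooted tree, and let $S$ be a finite set of examples, each having a class and a value that is a leaf of $T$. For a node $g$, let $S_g$ be the set of examples whose value is $g$ or lies below $g$. Put

$$p(g)=\frac{|S_g|}{|S|},\qquad i(g)=p(g)\,Ent(S_g),\qquad s(g)=-p(g)\log_2 p(g),$$

where $Ent$ is the entropy of the class distribution. If $S_g$ is empty, then $i(g)=s(g)=0$.

A *cut* is a set $C$ of nodes that meets every root-to-leaf path exactly once. It represents a test with one outcome for each of its members. Define

$$Gain(C)=Ent(S)-\sum_{g\in C}i(g),\qquad Sp(C)=\sum_{g\in C}s(g),\qquad GR(C)=\frac{Gain(C)}{Sp(C)}.$$

The gain-ratio $GR(C)$ is defined when $Sp(C)>0$, that is, when $C$ really splits the examples. We call such a cut *proper*. We assume that at least two values occur in $S$, since otherwise no cut is proper. The problem is the following:

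> Given $S$ and $T$, find a proper cut whose gain-ratio is largest among all proper cuts.

## The Weakest-Link Pruning Algorithm

For a cut $C$, let $U(C)$ be the set of nodes lying strictly above members of $C$. For $t\in U(C)$, let $L(t)$ be the set of members of $C$ below $t$. The algorithm generates cuts $C_1,\dots,C_r$ as follows.

**Step I:** Let $C_1$ be the set of all leaves of $T$.

**Step II:** If the current cut $C_j$ is not proper, set $r=j$ and stop. Otherwise, choose any $t\in U(C_j)$ that minimizes

$$\frac{i(t)-\sum_{\ell\in L(t)}i(\ell)}{\sum_{\ell\in L(t)}s(\ell)-s(t)} \tag{1}$$

among the nodes with nonzero denominator. Call the minimum $\alpha_j$. Obtain $C_{j+1}$ by replacing $L(t)$ with $t$, and repeat Step II.

At the root, $i=Ent(S)$ and $s=0$. The root is therefore always a candidate, and its ratio is $GR(C_j)$. Hence

$$\alpha_j\le GR(C_j)\qquad(1\le j<r). \tag{2}$$

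The algorithm terminates because $U(C_j)$ shrinks at every step.

## Proving that the Sequence Contains an Optimal Test

We first write gain and split information as sums over internal nodes. For an internal node $v$, let

$$a(v)=i(v)-\sum_{c\text{ child of }v}i(c),\qquad b(v)=\sum_{c\text{ child of }v}s(c)-s(v),$$

and write $a(X)$ and $b(X)$ for their sums over a set $X$. We have $b(v)=\sum_c p(c)\log_2\big(p(v)/p(c)\big)\ge0$, the sum being over the children with $p(c)>0$. If $b(v)=0$, then at most one child receives examples, so $a(v)=0$ too.

The *branch* of a cut $C$ at $t\in U(C)$ consists of $t$ and its descendants in $U(C)$. Over this branch, the sums of $a$ and $b$ telescope to the numerator and the denominator of (1). In particular,

$$Gain(C)=a(U(C)),\qquad Sp(C)=b(U(C)).$$

Thus the $j$th pruning step removes from $U(C_j)$ a branch $B_j$ of least ratio $a/b$. In other words,

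$$a(X)\ge\alpha_j\,b(X)\ \text{ for every branch $X$ of $C_j$, with equality for }X=B_j. \tag{3}$$

This includes the branches with $b(X)=0$, for which both sides vanish.

**Theorem:** *One of the cuts $C_1,\dots,C_{r-1}$ has maximum gain-ratio among all proper cuts. Specifically, $C_h$ does whenever $\alpha_h=\max_{j<r}\alpha_j$.*

**Proof:** Let $C$ be any proper cut, and put $W=U(C)$. If a node is outside $W$, so are all its descendants. Hence $B_j\setminus W$ is a disjoint union of branches of $C_j$, namely those at its topmost nodes. By (3),

$$a(B_j\setminus W)\ge\alpha_j\,b(B_j\setminus W).$$

Subtracting this from $a(B_j)=\alpha_j\,b(B_j)$ gives

$$a(B_j\cap W)\le\alpha_j\,b(B_j\cap W). \tag{4}$$

The sets $B_1,\dots,B_{r-1}$ and $U(C_r)$ partition the internal nodes. Both $a$ and $b$ vanish on $U(C_r)$, because $Sp(C_r)=0$. Summing (4) over $j$ therefore gives $a(W)\le\alpha_h\,b(W)$. Together with (2), this yields

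$$GR(C)\le\alpha_h\le GR(C_h).\qquad\square$$

The original algorithm ends by comparing the gain-ratios of all the cuts generated. This comparison can be dropped.

**Corollary:** *$GR(C_1)\le\dots\le GR(C_{r-1})$. Hence $C_{r-1}$ is optimal.*

**Proof:** For $j<r-1$, (2) and (3) give $a(B_j)\le GR(C_j)\,b(B_j)$. Subtracting this from $Gain(C_j)=GR(C_j)\,Sp(C_j)$ gives $Gain(C_{j+1})\ge GR(C_j)\,Sp(C_{j+1})$. $\square$

The corollary can also be read from the convex hull of Chou et al., once their theorem is available. It completes the algorithm:

**Step III:** Return $C_{r-1}$.

Descriptions of weakest-link pruning differ in three small conventions, and the proof covers each of them.

- *All tied weakest links may be pruned together.* Then $B_j$ is a disjoint union of branches that satisfy (3) with equality, and the proof is unchanged.
- *Branches with ratio $0/0$ may be pruned at any time,* for instance so that the final cut is the root alone. This removes only nodes with $a=b=0$, which contribute to none of the sums.
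- *A proper cut $C_j$ may be reported only if $\alpha_{j-1}<\alpha_j$,* where $\alpha_0=0$. If some cut has positive gain, the first index $h$ that maximizes $\alpha_h$ meets this condition, so an optimal cut is reported. Otherwise all gains are zero and every proper cut is optimal. It then suffices to retain $C_1$, as the 1996 pseudo-code does.

## Time Complexity Analysis

Suppose there are $m$ examples and $q$ classes, and that $T$ has $n$ leaves, height $d$ and at most $k$ children per node. Then $T$ has $O(dn)$ nodes. We count arithmetic operations, comparisons and logarithms at unit cost.

Group the examples by class. For each class in turn, climb from the value of each example to the root, counting the visits to each node. This produces all the nonzero class counts, of which there are $O(dm)$. Hence all values of $i$, $s$, $a$ and $b$ are found in time $O(dm+q+dn)$.

In the implementation in the appendix, a pruning step descends one path and updates the same path, at cost $O(kd)$. A nonzero denominator in (1) requires $|L(t)|\ge2$, so each step makes the cut smaller, and there are at most $n-1$ steps.

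The total time is $O(dm+q+kdn)$, within the bound $O(dm+(q+kd)n)$ of Almuallim et al. If every leaf and every class occurs in $S$, this is $O(kdm)$, or $O(dm)$ for bounded branching.

## Conclusion and Extensions

The optimality of weakest-link pruning for the gain-ratio comes down to summing inequality (4). The only properties of the increments that we used are that $b\ge0$ and that $a$ vanishes wherever $b$ does. The argument therefore applies to any ratio $a(U(C))/b(U(C))$ with these two properties.

Although we did not need the weighted pruning theorem, it too follows from (4). It states that $C_j$ maximizes $Gain(C)-\alpha\,Sp(C)$ over all cuts when $\alpha_{j-1}\le\alpha<\alpha_j$, where $\alpha_0=0$ and $\alpha_r=\infty$.

To see this, note that for $j<r-1$ the set $B_j\cup B_{j+1}$ is a disjoint union of branches of $C_j$. Applying (3) and subtracting the equality for $B_j$ gives $\alpha_{j+1}\ge\alpha_j$. Next, (4) holds for every cut $C$, proper or not. With $W=U(C)$ and $\alpha$ in the stated range, we obtain

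$$a(W)-\alpha\,b(W)\ \le\ \sum_{l=1}^{r-1}(\alpha_l-\alpha)\,b(B_l\cap W)\ \le\ \sum_{l=j}^{r-1}(\alpha_l-\alpha)\,b(B_l)\ =\ Gain(C_j)-\alpha\,Sp(C_j).$$

The tree structure enters through the telescoping sums and the disjointness of the branches at topmost nodes. Both can fail in a directed acyclic graph, so our proof does not address that extension, which was proposed in the 1996 paper.

## Appendix

The following pseudo-code implements Steps I–III with the bookkeeping of (Almuallim, Akiba & Kaneda 1996). The current cut is the set of topmost marked nodes. To *mark* a node $v$ includes setting $Num[v]=Den[v]=0$ and $Least[v]=\infty$.

**Algorithm** *LastProperCut*

1. Compute $a(v)$ and $b(v)$ for every internal node $v$.
2. Mark all leaves. Call *Update* on the internal nodes in post-order.
3. While $Den[\text{root}]>0$:
   - 3.1. Set $t$ to the root.
   - 3.2. While $Ratio[t]>Least[t]$, move $t$ to a child with smallest $Least$.
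   - 3.3. Mark $t$. Call *Update* on the nodes strictly above $t$, from the bottom up.
4. Unmark the last $t$, and return the topmost marked nodes.

**Procedure** *Update*$(v)$, where $c$ ranges over the children of $v$

1. $Num[v]=a(v)+\sum_c Num[c]$.
2. $Den[v]=b(v)+\sum_c Den[c]$.
3. $Ratio[v]=Num[v]/Den[v]$ if $Den[v]>0$, and $\infty$ otherwise.
4. $Least[v]=\min\{Ratio[v],\ \min_c Least[c]\}$.
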